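# Regulating the Self Selection of Service Type: Lower Bounds, and Logarithmic Congestion in a Large Processor-Sharing Queue with Equally Efficient Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassin and Wang study a closed queue in which $N$ customers repeatedly choose between a fast service and a slow service that keeps them active for longer. They propose to regulate the system by removing the less efficient service. We ask how far this remedy can be improved. In a large population with load $\rho<1$, removal leaves $\rho/(1-\rho)$ customers inactive on average. No threshold strategy of the form that they attribute to selfish customers does better. If the two efficiencies have a fixed ratio other than one, no policy gains more than a constant factor as $\rho\uparrow1$.

With equally efficient services, much more is possible. Replace first-come first-served by processor sharing, and consider symmetric equilibria in which customers take the slow service up to a queue-length threshold. As $N\to\infty$ and then $\rho\uparrow1$, the mean number of inactive customers in every such equilibrium is of order $\log(1/(1-\rho))$. Its ratio to the centralized optimum tends to exactly 2 at the best equilibrium, and to an explicit constant below 3 at the worst. A flat fee brings the ratio to 1. For all parameter values, processor sharing also bounds the price of anarchy for the number of active customers by $2-1/N$.

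## 1. Introduction

Many queues serve the same customers again and again, and the amount that a customer takes on one visit determines how soon she is back. A retailer who places a larger order returns later, and so does a driver who charges her car for longer. Hassin and Wang (2022) model this by a closed queue with a slow and a fast service. The *efficiency* of a service is the mean activity time that it produces per unit of service time.

They describe a conflict of incentives. The manager wants slow service when the queue is short and fast service when it is long. Under first-come first-served (FCFS), a customer tends to want the reverse, because a long queue makes her reluctant to return soon. They argue that simple fees cannot resolve the conflict, and show that the price of anarchy is unbounded. On numerical evidence, they recommend removing the less efficient service.

The conflict depends on the queue discipline. Consider a charging station with a fixed power supply, which can either feed one car at a time or divide its power equally. In the first arrangement, a driver who reaches the charger has finished waiting. Another unit of energy takes her the same time however long the queue is. In the second, that unit takes $i$ times as long when $i$ cars are connected. She then has a reason to take more when the station is quiet and less when it is crowded, as the manager wants.

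This argument gives the direction of the incentive, but it does not say where the customers' threshold settles. We determine this for large, heavily loaded systems with equally efficient services, that is, when mean activity time is proportional to mean service time. We also prove lower bounds on what any regulation can achieve.

### 1.1 Literature review

The closest work is Hassin and Wang (2022), whose model and tagged-customer approach we use. Their equilibrium analysis assumes FCFS and is mainly numerical. An earlier game between two recurring users of one server is due to Courcoubetis and Varaiya (1983).

Regulation through the discipline goes back to Hassin (1985), who shows that preemptive last-come first-served induces optimal joining in the model of Naor (1969). Haviv and Oz (2016) analyze further regimes, and Scarsini and Shmaya (2024) characterize those that are optimal for all parameters. Threshold equilibria under processor sharing appear in Assaf and Haviv (1990) for reneging and in Altman and Shimkin (1998) for joining.

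Customers choose their service length in Ha (2001) and Jacobovic (2020), and from a priced menu in Elmachtoub, Kanoria and Tan (2026). In particular, Ha shows that processor sharing with a simple fee coordinates static choices of service requirement. These models are open, so a shorter service does not bring the customer back sooner.

Logarithmic performance from two-level control is known in centralized problems. See Spencer, Sudan and Xu (2014) on admission control, and Balseiro, Ma and Zhang (2023) on reusable resources. Our benchmark rests on the same mechanism, but our thresholds are chosen by the customers. The proofs use averaging in the spirit of Hunt and Kurtz (1994), the reversibility of processor sharing (Kelly 1979), and the usual policy-improvement identity. Theorem 3 adapts the classical bounds for closed networks (Lazowska et al. 1984).

### 1.2 Our contribution

Call the mean number of inactive customers the *congestion*. We first give two limits on improving removal. For all parameters, strategies that use fast service below a threshold and slow service above it are no better than removal (Theorem 1). For a large population with unequal efficiencies, removal is within a constant factor of the least congestion in heavy traffic (Theorem 2).

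Our main results, Theorems 4 and 5, concern equal efficiencies. Let $\theta>1$ be the ratio of the two mean activity times, let $\rho$ be the load, and put

$$
\ell(\rho)=\log_\theta\frac1{1-\rho},\qquad 
\Lambda_*=\frac{\theta+\theta^{2/3}}{1+\theta^{2/3}},\qquad 
\kappa(\theta)=\frac{\ln\theta}{\ln\Lambda_*}.
$$

Since $\theta^{1/3}<\Lambda_*<\theta^{1/2}$, we have $2<\kappa(\theta)<3$. The table gives the leading term of the congestion as $N\to\infty$ and then $\rho\uparrow1$. The equilibria are the symmetric threshold equilibria defined in Section 4.2.

| Regulation | Congestion |
|---|---|
| Removing one service | $1/(1-\rho)$ |
| Processor sharing, worst equilibrium | $\kappa(\theta)\,\ell(\rho)$ |
| Processor sharing, best equilibrium | $2\,\ell(\rho)$ |
| Processor sharing with a flat fee | $\ell(\rho)$ |
| Centralized optimum | $\ell(\rho)$ |

Thus the optimal order is reached by a rule that uses no payments, no knowledge of the parameters, and no observation of customers' choices.

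Section 2 presents the model, and Section 3 proves the lower bounds. Section 4 analyzes the equilibria, and Section 5 discusses what remains open. Longer proofs are in the appendices.

## 2. The model

There are $N$ customers, one server, a slow service $l$ and a fast service $h$. An inactive customer who receives a share $w$ of the server and uses type $j$ completes service at rate $w\mu_j$. She is then active for an exponential time with rate $\lambda_j$, after which she returns. We assume $\mu_h>\mu_l$ and $\lambda_h>\lambda_l$. As in Hassin and Wang, the type may be changed during service, and the type in use at completion determines the activity rate. Write

$$
r_j=\mu_j/\lambda_j,\qquad r=\max\{r_l,r_h\},\qquad \theta=\lambda_h/\lambda_l,\qquad \rho=N/r .
$$

Let $I$ be the steady-state number of inactive customers. The congestion is $L=\mathbb E I$, and the *system efficiency* is $S=N-L$.

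A *policy* is any rule for allocating the server and choosing types under which a steady state exists. It may use the full history. Let $L_N^*$ be the least congestion over all policies. Under *processor sharing* (PS), each inactive customer receives the share $1/I$.

A *strategy* is a function $a:\{1,2,\dots\}\to[0,1]$, giving the probability of using fast service when $I=i$. For $x\in[0,\infty]$ define

$$
a_x(i)=\min\{1,(i-x)^+\}.
$$

We call $a_x$ a *slow-first* threshold strategy. It uses slow service for $i\le x$ and fast service for $i\ge x+1$, and randomizes in at most one state. We call $1-a_x$ a *fast-first* threshold strategy. This is the form that Hassin and Wang assume for selfish customers.

If only the more efficient service is offered, $I$ is a birth-death process and

$$
S=r(1-B_N),\qquad B_n=\frac{r^n/n!}{\sum_{k=0}^n r^k/k!}.
$$

Unless stated otherwise, $N\to\infty$ means that $\rho<1$, $\theta$ and $r_l/r_h$ are fixed, so the server's speed grows with the population. The congestion under removal then tends to $\rho/(1-\rho)$. Since $S/N\to1$ in this limit, we compare regulations by their congestion.

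## 3. System optimization

Fix a policy and put $P_i=\mathbb P(I=i)$. Let $y_j(i)$ be the fraction of time that the server spends on type $j$ while $I=i$. Set $u_i=r_ly_l(i)+r_hy_h(i)$, so that $u_0=0$ and $u_i\le rP_i$.

For $1\le i\le N$, let $J_j(i)$ be the long-run rate of type-$j$ completions in state $i$, minus the rate at which type-$j$ activities end in state $i-1$. Crossings between $i-1$ and $i$ balance, so $J_l(i)=-J_h(i)$. Every activity ends, so $\sum_iJ_j(i)=0$. Hence

$$
F_k:=\sum_{i\ge k}J_l(i)=-\sum_{i\ge k}J_h(i)=\sum_{i<k}J_h(i)=-\sum_{i<k}J_l(i). \tag{1}
$$

Put $\delta=1/\lambda_l-1/\lambda_h>0$. Dividing $J_j(i)$ by $\lambda_j$ and adding over $j$ gives

$$
u_i-(N-i+1)P_{i-1}=\delta J_l(i). \tag{2}
$$

Therefore

$$
\sum_{i\ge k}u_i=\mathbb E[N-I;\,I\ge k-1]+\delta F_k . \tag{3}
$$

In particular, $S=\sum_iu_i$.

**Theorem 1.** *For every $N$ and all rates, if all customers use the same fast-first threshold strategy, then $S\le r(1-B_N)$.*

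*Proof.* For each $k$, either slow service is unused below $k$ or fast service is unused from $k$ on. In both cases (1) gives $F_k\ge0$.

Let $w_i=B_N/B_{N-i}$ for $0\le i\le N$, and let $w_{N+1}=0$. This sequence decreases from $w_0=1$. The recursion $1/B_n=1+n/(rB_{n-1})$ gives $rw_i-(N-i)w_{i+1}=rB_N$. Averaging over $I$ and using (2),

$$
\begin{aligned}
rB_N&=\sum_{i=0}^Nw_i(rP_i-u_i)+\delta\sum_{i=1}^Nw_iJ_l(i)\\
&\le r-S+\delta\sum_{k=2}^N(w_k-w_{k-1})F_k\;\le\; r-S .\qquad\blacksquare
\end{aligned}
$$

So no fee can improve on removal as long as customers respond with a common fast-first threshold. The next bounds apply to all policies.

**Theorem 2.** *Fix $\rho<1$, $\theta>1$ and $r_l/r_h$, and let $\eta=\min\{r_l,r_h\}/r$.*

*(a) If $\eta<1$, then $\displaystyle\liminf_{N\to\infty}L_N^*\ge\frac{1-\eta}{2\theta(1-\rho)}-\frac12$.*

*(b) If $\eta=1$, then $\displaystyle\liminf_{N\to\infty}L_N^*\ge\ell(\rho)-1-\frac{\theta}{(\theta-1)^2}$.*

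*Proof.* Let $z=1-S/r=1-\rho+L/r$. We may assume that $L$ stays bounded, so $z\to1-\rho$.

(a) Let $y$ be the fraction of time spent on the less efficient type, and let $\mu$ be its service rate. Since $r-S\ge(1-\eta)ry$, we have $y\le z/(1-\eta)$. By (1), $|F_k|\le\mu y$. Also $\delta\mu\le\theta\eta r$. Thus (3) gives

$$
r\,\mathbb P(I\ge k)\ge N\,\mathbb P(I\ge k-1)-L-\frac{\theta\eta rz}{1-\eta}.
$$

It follows that $P_{k-1}\le z+\theta\eta z/(1-\eta)\le\theta z/(1-\eta)$ for $1\le k\le N$. Moreover, $P_N\le L/N\le z$.

Add to $I$ an independent uniform variable on $[0,1]$. The sum is nonnegative and has density at most $\theta z/(1-\eta)$. Its mean $L+1/2$ is therefore at least $(1-\eta)/(2\theta z)$.

(b) Let $z_i=P_i-y_l(i)-y_h(i)\ge0$, so that $\sum_iz_i=z$ and $z_0=P_0$. Balance of crossings gives $\mu_l(P_i-z_i)\le N\lambda_hP_{i-1}$, and hence $P_i\le z_i+\theta P_{i-1}$. Thus $P_i\le z\theta^i$ and $\mathbb P(I<k)\le z\theta^k/(\theta-1)$. With $n=\lfloor\log_\theta(1/z)\rfloor$,

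$$
L\ge\sum_{k=1}^n\mathbb P(I\ge k)\ge n-\frac{\theta}{(\theta-1)^2}.\qquad\blacksquare
$$

For fixed efficiency ratios, equal efficiency is therefore the only case in which the order $1/(1-\rho)$ can be beaten.

## 4. Nash equilibrium

From now on the discipline is PS. Each customer maximizes her fraction of active time, net of any fees.

### 4.1 General parameters

Hassin and Wang show that under FCFS, with fixed rates and $N\to\infty$, the ratio of optimal to equilibrium system efficiency can be arbitrarily large. Under PS it tends to one in that same limit.

**Theorem 3.** *Let $N$ and the rates be arbitrary, with no fees. Consider any strategy profile under PS in which no customer gains by switching permanently to the more efficient service. Its system efficiency $S$ and the optimal system efficiency $S^*$ satisfy*

$$
S^*/S\le\min\{1+r/N,\;2-1/N\}.
$$

*Proof.* A customer who always uses the more efficient service receives a share of at least $1/N$ while inactive. Her active fraction $U$ thus satisfies $U\ge(r/N)(1-U)$. Hence $S\ge Nr/(N+r)$.

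Under any policy, $\sum_iu_i\le r(1-P_0)\le r\min\{1,L\}$. Hence $S^*\le\min\{r,Nr/(1+r)\}$. The ratio is at most the smaller of $1+r/N$ and $(N+r)/(1+r)$. The first increases in $r$, the second does not, and both equal $2-1/N$ at $r=N-1$. $\blacksquare$

### 4.2 Equally efficient services

Assume for the rest of the paper that $r_l=r_h=r$. Choose the time unit so that $\lambda_l=1$. Then $\lambda_h=\theta$, $\mu_l=r$ and $\mu_h=\theta r$.

The manager may charge a flat fee for each completed slow service. We write it as $\varphi/r$ units of active time, so $\varphi$ is measured in mean slow service times. A negative fee is a subsidy.

Suppose that a tagged customer uses $a$ and all others use $a_x$. If $U$ is her active fraction, she minimizes

$$
C_N(a,x)=r(1-U)+\varphi\cdot(\text{rate of her slow completions}).
$$

Like Hassin and Wang, we consider symmetric threshold strategies and deviations to pure thresholds. Thus $x\in[0,N]$ is an *equilibrium* if

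$$
C_N(a_x,x)\le C_N(a_n,x),\qquad n=0,1,\dots,N.
$$

Let $L_N^-$ and $L_N^+$ be the infimum and supremum of the congestion over equilibria. In the iterated limits below, the limit in $N$ may be read as either $\liminf$ or $\limsup$.

**Theorem 4.** *Let the services be equally efficient, fix $\theta>1$, and use PS with no fee. For every $\rho<1$ close enough to 1, an integer equilibrium exists for all large $N$. As $N\to\infty$ and then $\rho\uparrow1$,*

$$
\frac{L_N^*}{\ell(\rho)}\to1,\qquad \frac{L_N^-}{\ell(\rho)}\to2,\qquad \frac{L_N^+}{\ell(\rho)}\to\kappa(\theta).
$$

A fee closes the remaining gap, and its size need not be tuned.

**Theorem 5.** *Let the services be equally efficient, fix $\theta>1$, and use PS.*

*(a) For every $\rho<1$ and every integer $n\ge1$, some $\varphi\in\mathbb R$ makes $n$ an equilibrium for all large $N$. In particular, a fee depending only on $\rho$ and $\theta$ sustains equilibria with $L/\ell(\rho)\to1$ as $N\to\infty$ and then $\rho\uparrow1$.*

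*(b) Fix any $\varphi>0$. For every $\rho<1$ there is a threshold $x$ with $C_N(a_x,x)-\inf_aC_N(a,x)\to0$ as $N\to\infty$. All such thresholds, and all sequences of exact equilibria, have $L/\ell(\rho)\to1$ in the same iterated limit.*

The reason for the logarithm is as follows. If the threshold is too low, the queue wanders far above it. Service at the threshold is then cheaper than average, and customers want to raise the threshold. If it is too high, the reverse happens. In equilibrium the queue is pulled toward the threshold from both sides, so the idle probability is exponentially small in $x$. That probability must also equal $1-\rho$.

### 4.3 The large-population game

In this subsection, time is measured in mean slow service times. Fix $\rho<1$ and $x\in[0,\infty]$. Put $m_a(i)=1+(\theta-1)a(i)$ and $m=m_{a_x}$. Lemma 1 will show that the queue behaves as a birth-death process with a constant arrival rate $\Lambda$, service rates $m(i)$, and idle probability $1-\rho$. Accordingly, define $\Lambda=\Lambda(x)$ and $\pi$ by

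$$
\frac1{1-\rho}=\sum_{i\ge0}\frac{\Lambda^i}{m(1)\cdots m(i)},\qquad
\pi(i)=\frac{(1-\rho)\Lambda^i}{m(1)\cdots m(i)}. \tag{4}
$$

The sum increases in $\Lambda$, and there is a unique solution with $\rho\le\Lambda\le\theta\rho$. Let $L(x)=\sum_ii\pi(i)$.

During a visit of the tagged customer, the queue length follows the chain on $\{1,2,\dots\}$ with generator

$$
(\mathcal A_af)(i)=\Lambda[f(i+1)-f(i)]+\frac{i-1}{i}m(i)[f(i-1)-f(i)]-\frac{m_a(i)}{i}f(i).
$$

The last term represents her own completion, which ends the visit. The visit starts in state $i$ with probability $\pi(i-1)$. Let $\nu_a(i)>0$ be the expected time it spends in state $i$. Its mean length and the mean server time she receives are

$$
T_a=\sum_i\nu_a(i),\qquad Y_a=\sum_i\nu_a(i)/i.
$$

With $c=\varphi/(\theta-1)$, define

$$
C(a,x)=\frac{T_a-c}{Y_a}+\theta c .
$$

**Lemma 1.** *Let $N\to\infty$. Suppose that the other customers use thresholds $x_N\to x\in[0,\infty]$, and that the tagged customer uses strategies $a^N$ converging pointwise to $a$. Then $\mathbb EI\to L(x)$ and $C_N(a^N,x_N)\to C(a,x)$. Moreover, $L(x)$ is bounded in $x$.*

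The proof is in Appendix B. The lemma allows unbounded thresholds, which we need in order to cover all equilibria.

When the tagged customer also uses $a_x$, let $T(i)$ and $Y(i)$ be her mean remaining visit time and server time from state $i$. Define

$$
p_c=\frac{L(x)-c\Lambda}{\rho},\qquad
G_c(i)=T(i)-p_cY(i)=\mathbb E_i\int\Big(1-\frac{p_c}{I_t}\Big)dt, \tag{5}
$$

where the integral runs over the visit. Here $p_0$ is the average time that a customer spends per unit of server time received. So $G_0(i)>0$ means that the rest of her visit is more expensive than average.

Call $x$ a *limit equilibrium* if $C(a_x,x)\le C(a_n,x)$ for all integers $n\ge0$.

**Lemma 2.** *For every real $c$, $G_c(i)\ge0$ implies $G_c(i+1)>0$. A threshold $x$ is a limit equilibrium if and only if $x<\infty$ and*

$$
G_c(\lceil x\rceil)\le0\le G_c(\lfloor x\rfloor+1), \tag{6}
$$

*where the first inequality is omitted if $x=0$. In that case $a_x$ minimizes $C(\cdot,x)$ over all strategies. If $x$ is an integer and (6) is strict, it is the unique minimizer.*

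The proof is in Appendix C. The next corollary transfers this criterion to finite populations.

**Corollary 1.** *(i) Every limit point of equilibria $x_N$ is a limit equilibrium $x$, and their congestion tends to $L(x)$ along the corresponding subsequence.*

*(ii) A finite $x$ is a limit equilibrium if and only if $C_N(a_x,x)-\inf_aC_N(a,x)\to0$.*

*(iii) An integer that satisfies (6) strictly is an equilibrium for all large $N$.*

*Proof.* Every sequence of strategies has a pointwise convergent subsequence, so (i) and (ii) follow from Lemmas 1 and 2. If (iii) failed at $n$, profitable deviations would converge along a subsequence to some $a_k$ with $k\ne n$, possibly $k=\infty$. Lemma 1 would give $C(a_k,n)\le C(a_n,n)$, contrary to uniqueness. $\blacksquare$

### 4.4 Heavy traffic

Two more lemmas locate the limit equilibria. They are proved in Appendices D and E.

**Lemma 3.** *Fix $c\ge0$ and let $\rho\uparrow1$. Every sequence of limit equilibria satisfies $x\to\infty$ and $L(x)\le x+O(\sqrt x)$.*

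**Lemma 4.** *Let $\rho\uparrow1$ along a sequence with finite thresholds $x\to\infty$ and $\Lambda\to\Lambda_0\in[1,\theta]$. Let $s$ be an integer with $x\le s\le x+1$.*

*(i) If $\Lambda_0<\Lambda_*$, then eventually $G_0(s)>0$.*

*(ii) If $\Lambda_0>\sqrt\theta$, then eventually $G_0(s)<0$.*

*(iii) If $\Lambda_*<\Lambda_0<\sqrt\theta$ and the thresholds are integers, then eventually $G_0(x)<0<G_0(x+1)$.*

*(iv) If $1<\Lambda_0<\theta$, then $G_0(s)\to0$.*

*Proof of Theorem 4.* For $\Lambda$ in a compact subset of $(1,\theta)$, the sum in (4) is within constant factors of $\Lambda^x$, and $\pi$ decays geometrically on both sides of $x$. So $L(x)=x+O(1)$, and as $\rho\uparrow1$,

$$
\Lambda\to\Lambda_0\in(1,\theta)\quad\Longrightarrow\quad \frac{L(x)}{\ell(\rho)}\to\frac{\ln\theta}{\ln\Lambda_0}. \tag{7}
$$

Conversely, given $\Lambda_0\in(1,\theta)$, take

$$
n=\Big\lfloor\log_{\Lambda_0}\frac1{1-\rho}\Big\rfloor. \tag{8}
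$$

The same estimate, and monotonicity of the sum in (4), give $\Lambda(n)\to\Lambda_0$.

By Lemma 1, $\limsup_NL_N^*\le L(n)$. Taking $\Lambda_0$ close to $\theta$ and using Theorem 2(b) proves the claim about $L_N^*$.

Now take any sequence of limit equilibria as $\rho\uparrow1$. By Lemma 3, $x\to\infty$. By (6) and Lemma 4(i)–(ii), every limit point of $\Lambda$ lies in $[\Lambda_*,\sqrt\theta]$. By (7), every limit point of $L(x)/\ell(\rho)$ lies in $[2,\kappa(\theta)]$. Corollary 1(i) transfers these bounds to $L_N^-$ and $L_N^+$.

Finally, fix $\Lambda_0\in(\Lambda_*,\sqrt\theta)$. By Lemma 4(iii), the threshold (8) satisfies (6) strictly for all $\rho$ close to 1. By Corollary 1(iii), it is an equilibrium for all large $N$. Taking $\Lambda_0$ close to either endpoint shows that both bounds are attained in the limit. $\blacksquare$

For a numerical illustration, take $\theta=8$ and $\rho=0.99$. The threshold $x=4$ gives $\Lambda\approx2.63$ and satisfies (6) strictly with no fee. Its limiting congestion is about $3.9$, against $99$ under removal.

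*Proof of Theorem 5.* (a) Set $x=n$. As $c$ ranges over $\mathbb R$, so does $p_c$. Choose $c$ with $G_c(n)=0$. Then $G_c(n+1)>0$ by Lemma 2. A slightly smaller $c$ makes (6) strict, and Corollary 1(iii) applies. For the last assertion, use (7) and (8), letting $\Lambda_0$ tend to $\theta$ slowly enough.

(b) Write $G_c^x$ to show the dependence on $x$. By Appendix A, $G_c^x(i)$ is continuous in $x$ and is at least $i/(2\theta)-|p_c|$. Since $L(x)$ is bounded, there is a least integer $n\ge0$ with $G_c^n(n+1)\ge0$. If $n=0$ or $G_c^n(n)\le0$, then $n$ satisfies (6). Otherwise $G_c^{n-1}(n)<0<G_c^n(n)$, and some $x\in(n-1,n)$ has $G_c^x(n)=0$. Hence a limit equilibrium exists.

Take any sequence of limit equilibria as $\rho\uparrow1$. By Lemma 3, $x\to\infty$. Suppose that $\Lambda\to\Lambda_0<\theta$ along a subsequence. Lemma 4(i) and (iv) give $\liminf G_0(\lceil x\rceil)\ge0$. Since $\Lambda\ge\rho$ and $Y(i)\ge1/\theta$ (Appendix A),

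$$
G_c(i)=G_0(i)+\frac{c\Lambda}{\rho}Y(i)\ge G_0(i)+\frac c\theta .
$$

This contradicts (6), so $\Lambda\to\theta$.

By (4), $\Lambda^{\lfloor x\rfloor}\le1/(1-\rho)$, and hence $x\le(1+o(1))\ell(\rho)$. Lemma 3 gives the same bound for $L(x)$. Theorem 2(b) supplies the matching lower bound, and Corollary 1(i)–(ii) completes the proof. $\blacksquare$

## 5. Concluding remarks

In a large, heavily loaded system, removing the less efficient service gives the optimal order of congestion when the efficiencies differ by a fixed factor. When they are equal, the optimum is logarithmic. Customers using threshold strategies reach that order on their own if the server is shared.

Theorems 4 and 5 take $N\to\infty$ before $\rho\uparrow1$, and they do not say how large $N$ must be. They concern symmetric slow-first thresholds. By Corollary 1(ii), no other queue-length strategy offers a deviator a nonvanishing gain, but we have not excluded equilibria of other forms. For an untuned fee we prove the existence of approximate equilibria only.

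It would be interesting to know whether some discipline attains the ratio 1 without a fee. With equal efficiencies, a fee on slow service acts as a reward for each visit. This suggests giving new arrivals slightly more than an equal share of the server.

# Appendices

## A. Properties of a visit

For finite $x$, put $s=\lfloor x\rfloor+1$ and $f(i)=i+\theta s$. For every strategy $a$,

$$
\mathcal A_af(i)\le\theta-\frac{i-1}{i}m(i)-1-\frac{\theta s}{i}\le-1.
$$

The last inequality uses $\theta s/i\ge\theta$ for $i\le s$, and $m(i)=\theta$ for $i>s$. For $x=\infty$ we have $\Lambda=\rho$, and $f(i)=i+1$ gives $\mathcal A_af\le-1$. In both cases the mean length of a visit from $i$ is at most $f(i)$.

Regard the end of the visit as a jump to 0. The total downward displacement from $i$ is then at least $i$, and it accumulates at mean rate at most $2\theta$. Also, the visit ends exactly once, so $\mathbb E_i\int m_a(I_t)/I_t\,dt=1$. Hence

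$$
\frac{i}{2\theta}\le T(i)\le f(i),\qquad \frac1\theta\le Y(i)\le1,\qquad \sum_i\nu_a(i)\frac{m_a(i)}i=1. \tag{9}
$$

The measure $\nu_a$ is the unique summable solution of

$$
(\nu\mathcal A_a)(i)=-\pi(i-1),\qquad i\ge1. \tag{10}
$$

Indeed, the rates are bounded, so the difference of two such solutions is invariant under $e^{t\mathcal A_a}$. It must vanish because visits end almost surely.

Comparing the flows out of and into $\{i,i+1,\dots\}$ gives

$$
m(i)(1-1/i)\nu_a(i)\le\Lambda\nu_a(i-1)+\sum_{k\ge i-1}\pi(k).
$$

Since $\Lambda\le\rho m(i)$ for large $i$, $\nu_a$ has a geometric tail. We may therefore sum (10) against any function of at most linear growth. The same argument applies to a visit with a fixed initial state.

Consequently, $T(\cdot)$ and $Y(\cdot)$ are the unique solutions of at most linear growth of $\mathcal A_{a_x}T=-1$ and $(\mathcal A_{a_x}Y)(i)=-1/i$. The coefficients are continuous in finite $x$, and the bounds (9) are locally uniform. So every subsequential limit of solutions solves the limiting equation. Thus $T(i)$, $Y(i)$ and $G_c(i)$ are continuous in $x$.

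Finally, $\Lambda\pi(i-1)=m(i)\pi(i)$. It follows that the visit chain satisfies detailed balance with respect to $i\pi(i)$, and that $i\pi(i)/\Lambda$ solves (10) for $a=a_x$. Hence

$$
T_{a_x}=L(x)/\Lambda,\qquad Y_{a_x}=\rho/\Lambda,\qquad C(a_x,x)=p_c+\theta c. \tag{11}
$$

## B. Proof of Lemma 1

We use the time unit of Section 4.2 and pass to subsequences freely. This suffices because the limits are identified uniquely.

Let $K=0$ if the tagged customer is inactive, and otherwise let $K\in\{l,h\}$ be her type. Let $H$ be the number of other customers who are active after a fast service. Let $rR$ be the total rate at which activities end, so that $0\le R\le\theta\rho$. Write $m_N$ for the function $m$ of the threshold $x_N$, and set $m_N(0)=m(0)=0$.

Define $\nu^N(i)=r\,\mathbb P(K=0,I=i)$. Each unit of server time produces $r$ units of activity on average, so

$$
U=\sum_i\nu^N(i)/i\le1. \tag{12}
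$$

**Step 1: a uniform tail bound.** If $k\ge x_N+1$, only the tagged customer uses slow service in states $i\ge k$. Then (1) gives $F_k\le(r/k)\,\mathbb P(I\ge k)$.

Otherwise, only she uses fast service in states $i<k$. Then $F_k$ is at most her total rate of fast completions, minus the rate at which her fast activities end in states below $k-1$. This difference is the rate at which they end in states $I\ge k-1$. Hence $F_k\le\theta\,\mathbb P(I\ge k-1)$.

Since $u_i=rP_i$ for $i\ge1$ and $\delta<1$, (3) gives in both cases

$$
(1-1/k)\,\mathbb P(I\ge k)\le(\rho+\theta/r)\,\mathbb P(I\ge k-1).
$$

Thus there are $M$ and $\gamma<1$, independent of the strategies, such that for all large $N$,

$$
\mathbb P(I\ge k)\le M\gamma^k\qquad\text{for all }k. \tag{13}
$$

By (12), $\mathbb P(K=0)\le k/r+\mathbb P(I>k)$ for every $k$. Hence $U\to1$.

**Step 2: the arrival rate becomes constant.** By (13), we may assume that $(I,R,K)$ converges in law. We use repeatedly the fact that every function of the state has zero mean drift in steady state.

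Apply this to $f(I)g(R)\mathbf 1\{K=j\}$, where $f$ has finite support, $g$ is smooth and $j\in\{l,h\}$. Divide by $r$. The jumps of $R$ are $O(1/r)$, and $K$ changes at long-run rate at most $2\theta$. In the limit,

$$
\mathbb E\Big[g(R)\mathbf 1\{K=j\}\Big(R[f(I+1)-f(I)]+m(I)[f(I-1)-f(I)]\Big)\Big]=0 .
$$

So, given $(R,K)$, the limiting $I$ has the stationary law $\pi_R$ of the birth-death process with rates $R$ and $m(i)$. In particular, $\mathbb E[m(I)\mid R]=R$.

On $\{K\ne0,I>0\}$, completions raise $R$ at mean rate $1+(\theta^2-1)a_{x_N}(I)=(1+\theta)m_N(I)-\theta$. Returns lower it at mean rate $(1+\theta)R-\theta(N-I)/r$. So on $\{K\neq0\}$ the drift of $R$ is

$$
(1+\theta)(m_N(I)-R)-\theta\big(\mathbf 1\{I>0\}-\rho+I/r\big).
$$

On $\{K=0\}$ the drift is bounded. Since $g(R)$ has zero mean drift, we obtain in the limit

$$
\mathbb E\big[g'(R)\,(1-\pi_R(0)-\rho)\big]=0
$$

for every smooth $g$. Thus $\pi_R(0)=1-\rho$ almost surely, and $R=\Lambda$ by (4). The limiting $I$ therefore has law $\pi$ and is independent of $K$. By (13), $\mathbb EI\to L(x)$, and $L(x)$ is bounded in $x$.

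**Step 3: balance during a visit.** By (12), we may assume that $\nu^N\to\nu$ pointwise. Consider the function $(R-\Lambda)^2\mathbf 1\{K\ne0\}$. All transitions other than the tagged customer's completions contribute $O(\mathbb E|R-\Lambda|+1/r)=o(1)$ to its mean drift. Her completions must then contribute $o(1)$ as well. They occur at rate at least $r/I$ on $\{K=0\}$ and move $R$ by $O(1/r)$. Hence, for each $i$,

$$
r\,\mathbb E[(R-\Lambda)^2;\,K=0,\,I=i]\to0 .
$$

By the Cauchy–Schwarz inequality and (12), we may replace $R$ by $\Lambda$ in the balance equation of $\{K=0,I=i\}$, with error $o(1)$. By Step 2, the inflow from her own returns tends to $v\pi(i-1)$, where $v$ is the limit of her return rate. Therefore

$$
(\nu\mathcal A_a)(i)=-v\,\pi(i-1). \tag{14}
$$

**Step 4: no mass escapes.** Comparing the flows out of and into $\{K=0,I\ge i\}$ gives

$$
m_N(i)(1-1/i)\nu^N(i)\le r\,\mathbb E[R;\,K=0,\,I=i-1]+\theta M\gamma^{i-1}.
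$$

For $i\ge x_N+1$, use $m_N(i)=\theta$ and $R\le\theta\rho$. For smaller $i$, use $m_N(i)\ge1$ and $rR\le N+\theta H$. We obtain

$$
(1-1/i)\nu^N(i)\le\rho\nu^N(i-1)+\theta M\gamma^{i-1}+e_N(i), \tag{15}
$$

where $e_N(i)=\theta\,\mathbb E[H;K=0,I=i-1]$ for $i<x_N+1$, and $e_N(i)=0$ otherwise.

If $x<\infty$, then eventually $e_N(i)=0$ for all $i>x+2$.

If $x=\infty$, consider $H\mathbf 1\{K\ne0\}$. The tagged customer's completions raise it at mean rate at least $r\,\mathbb E[H/I;K=0]$. Returns lower it at mean rate at most $2\theta\,\mathbb EH$. Balance of the other customers' fast activities gives $\mathbb EH\le r\,\mathbb P(I>x_N)$. Hence

$$
\sum_ie_N(i)\le\theta x_N\,\mathbb E[H/I;K=0]\le2\theta^2Mx_N\gamma^{x_N}\to0 .
$$

In either case, summing (15) over $i>k$ for a large fixed $k$ gives

$$
(1-\rho-1/k)\limsup_N\sum_{i>k}\nu^N(i)\le\rho\nu(k)+O(\gamma^k).
$$

So $\nu$ is summable, and letting $k\to\infty$ shows that $\sum_i|\nu^N(i)-\nu(i)|\to0$.

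**Step 5: the cost.** By (14) and uniqueness in (10), $\nu=v\nu_a$. By (12) and $U\to1$, $v=1/Y_a$. Using $\varphi(1-a)=c(\theta-m_a)$ and (9),

$$
C_N(a^N,x_N)=\sum_i\nu^N(i)\Big(1+\frac{\varphi(1-a^N(i))}{i}\Big)\;\longrightarrow\;\frac{T_a+c(\theta Y_a-1)}{Y_a}=C(a,x).\qquad\blacksquare
$$

## C. Proof of Lemma 2

Suppose that $G_c(i)\ge0$.

If $i+1>p_c$, start at $i+1$ and stop on reaching $i$ or ending the visit. The integrand in (5) is positive until then. So $G_c(i+1)$ is a positive number plus a probability times $G_c(i)$.

If $i+1\le p_c$, start at $i$ and stop on reaching $i+1$ or ending the visit. Now $G_c(i)$ is a negative number plus a probability times $G_c(i+1)$. In both cases $G_c(i+1)>0$.

Next, for any strategy $a$,

$$
\mathcal A_aG_c(i)=-\Big(1-\frac{p_c}i\Big)-\frac{m_a(i)-m(i)}{i}G_c(i).
$$

Sum this against $\nu_a$. By (10) and (11), the left side becomes $-(T_{a_x}-p_cY_{a_x})=-c$. Therefore

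$$
C(a,x)-C(a_x,x)=\frac{T_a-c-p_cY_a}{Y_a}=-\frac1{Y_a}\sum_i\nu_a(i)\frac{m_a(i)-m(i)}{i}G_c(i). \tag{16}
$$

If $x=\infty$, then (9) gives $G_c(i)>0$ for all large $i$. By (16), a large finite threshold is a profitable deviation.

Let $x<\infty$. The deviation to $\lceil x\rceil-1$, available when $x>0$, raises the tagged customer's rate only at $\lceil x\rceil$. The deviation to $\lfloor x\rfloor+1$ lowers it only at $\lfloor x\rfloor+1$. So (6) is necessary.

Conversely, (6) and the first assertion give $G_c\le0$ wherever $m<\theta$, and $G_c\ge0$ wherever $m>1$. Thus (16) is nonnegative for every $a$. If $x$ is an integer and (6) is strict, $G_c$ never vanishes, and (16) is positive for $a\ne a_x$. $\blacksquare$

## D. Proof of Lemma 3

Let $s=\lfloor x\rfloor+1$ and $f(i)=((i-s)^+)^2$. For $i\le s$ we have $\mathcal A_{a_x}f(i)\le\theta$. For $i=s+j$ with $j\ge1$,

$$
\mathcal A_{a_x}f(i)=\Lambda(2j+1)-\theta(1-1/i)(2j-1)-\theta j^2/i\le4\theta-\theta f(i)/i .
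$$

Dynkin's inequality and (9) give

$$
\mathbb E_s\int \frac{f(I_t)}{I_t}\,dt\le4T(s)\le4(\theta+1)s.
$$

By the Cauchy–Schwarz inequality,

$$
T(s)-sY(s)=\mathbb E_s\int\frac{I_t-s}{I_t}\,dt\le2\sqrt{(\theta+1)sY(s)} .
$$

By (6), $p_c\le T(s)/Y(s)\le s+2\sqrt{\theta(\theta+1)s}$. Hence

$$
L(x)=\rho p_c+c\Lambda\le s+2\sqrt{\theta(\theta+1)s}+c\theta .
$$

Theorem 2(b) and Lemma 1 give $L(x)\to\infty$ as $\rho\uparrow1$. Both claims follow. $\blacksquare$

## E. Proof of Lemma 4

Throughout, the tagged customer uses $a_x$. We have $m=1$ below $s$ and $m=\theta$ above $s$. By passing to subsequences, we may assume that $m(s)\to m_0\in[1,\theta]$.

**Step 1: a covariance formula.** Let $\psi(i)$ be the probability that a visit from $i$ ends before reaching $s$. Then $\psi(s)=0$. Since the chain moves by single steps, $\psi$ is nonincreasing below $s$ and nondecreasing above $s$.

Let $g(i,k)$ be the expected time spent at $k$ by a visit from $i$. Detailed balance gives

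$$
s\pi(s)g(s,i)=i\pi(i)g(i,s)=i\pi(i)(1-\psi(i))g(s,s).
$$

Also $\sum_{i\ge1}\pi(i)(i-p_0)=0$. Substituting in $G_0(s)=\sum_ig(s,i)(1-p_0/i)$ yields

$$
G_0(s)=-\frac{g(s,s)}{s\pi(s)}\,D,\qquad D=\sum_{i\ge1}\pi(i)(i-p_0)\psi(i). \tag{17}
$$

Here $0<g(s,s)\le s$, because $g(s,s)m(s)/s$ is the probability that the visit ends at $s$. Since $\sum_{i\ge1}\pi(i)=\rho$, we can also write

$$
\rho D=\sum_{1\le i<k}\pi(i)\pi(k)(k-i)(\psi(k)-\psi(i)). \tag{18}
$$

**Step 2: estimates for $\psi$.** On each side of $s$, $\psi$ is the least nonnegative function $f$ with $f(s)=0$ and $\mathcal A_{a_x}f(i)+m(i)/i\le0$. It satisfies this condition with equality.

Try $f(i)=M|i-s|/s$. For $i>s$, the left side of the condition is at most

$$
\frac Ms\Big(\Lambda-\theta+\frac\theta s\Big)+\frac\theta s .
$$

For $i<s$, it is at most $-M(\Lambda-1)/s+(1-f(i))/i$. If $M\ge2$, the last term is nonpositive for $i\le s/2$ and at most $2/s$ otherwise. Put $h(j)=s\psi(s+j)$. For a large constant $M$, we eventually have, for all admissible $j\ge1$,

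$$
h(j)\le Mj\ \text{ if }\Lambda_0<\theta,\qquad h(-j)\le Mj\ \text{ if }\Lambda_0>1. \tag{19}
$$

If $h(1)$ converges to a finite limit, the equation for $\psi$ shows inductively that every $h(j)$ with $j\ge1$ converges. The same holds on the left if $h(-1)$ converges. The limits $\bar h\ge0$ satisfy $\bar h(0)=0$ and

$$
\begin{aligned}
\Lambda_0[\bar h(j+1)-\bar h(j)]-\theta[\bar h(j)-\bar h(j-1)]&=-\theta, && j\ge1,\\
\Lambda_0[\bar h(j+1)-\bar h(j)]-[\bar h(j)-\bar h(j-1)]&=-1, && j\le-1.
\end{aligned} \tag{20}
$$

A sequence on a half-line with second difference $-1$ cannot stay nonnegative. Hence $h(-1)\to\infty$ if $\Lambda_0=1$, and $h(1)\to\infty$ if $\Lambda_0=\theta$.

**Step 3: the case $\Lambda_0=1$.** Since $\pi(s-j)\ge\pi(s)\Lambda^{-j}$, we have $\pi(s)\to0$. The mass above $s$ is $O(\pi(s))$, and $\pi(0)\to0$. Therefore

$$
W:=\sum_{1\le i<s}(s-i)\pi(i)\ge1-o(1).
$$

In (18), the pairs with $k\le s$ are nonpositive, and among them we keep only those with $k=s$. For $k=s+j>s$, we use $\psi(k)-\psi(i)\le Mj/s$. This gives

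$$
\rho D\le\frac{\pi(s)}s\Big[-h(-1)W+M\sum_{j\ge1}\Big(\frac\Lambda\theta\Big)^jj(W+j)\Big].
$$

The bracket equals $-h(-1)W+O(W+1)$, which is eventually negative. By (17), $G_0(s)>0$.

**Step 4: the case $\Lambda_0=\theta$.** Now $\pi(s)\le1-\Lambda/\theta\to0$ and $\pi(s-j)\le\theta\pi(s)\Lambda^{-j}$. Therefore

$$
W':=\sum_{k>s}(k-s)\pi(k)\ge1-o(1).
$$

In (18), the pairs with $i\ge s$ are nonnegative, and among them we keep only those with $i=s$. For $i=s-j<s$, we use $\psi(k)-\psi(i)\ge-Mj/s$. This gives

$$
\rho D\ge\frac{\pi(s)}s\Big[h(1)W'-\theta M\sum_{j\ge1}\Lambda^{-j}j(W'+j)\Big].
$$

The bracket is eventually positive, so $G_0(s)<0$.

**Step 5: the case $1<\Lambda_0<\theta$.** Put

$$
\alpha=\frac{\Lambda_0}{\theta-\Lambda_0},\qquad\beta=\frac1{\Lambda_0-1},\qquad Z=1+\alpha+\beta .
$$

The nonconstant homogeneous solutions of (20) grow exponentially, so (19) forces $\bar h(j)=(1+\alpha)j^++\beta j^-$.

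Under $\pi$, the variable $I-s$ has uniformly geometric tails and converges in law to a variable $X$. Given $X\ge0$, $X$ is geometric on $\{0,1,\dots\}$ with mean $\alpha$. Given $X<0$, $-X$ is geometric on $\{1,2,\dots\}$ with mean $1+\beta$.

Let $q=\mathbb P(X\ge0)$. Since $\pi(s)/\pi(s-1)=\Lambda/m(s)$, we have $q/(1-q)=(1+\alpha)/(\beta m_0)$. Thus

$$
\frac\alpha Z\le q\le\frac{1+\alpha}Z,
$$

with the left endpoint at $m_0=\theta$ and the right endpoint at $m_0=1$. Moreover,

$$
\begin{aligned}
\mathbb EX&=\alpha-(1-q)Z=qZ-(1+\beta),\\
\operatorname{Cov}(X,X^+)&=q\alpha\,[1+\alpha+(1-q)Z],\\
\operatorname{Cov}(X,X^-)&=-(1-q)(1+\beta)(\beta+qZ).
\end{aligned}
$$

Since $p_0$ is the mean of $\pi$ conditioned on $I\ge1$, we have $p_0-s\to\mathbb EX$. Dominated convergence gives

$$
sD\to\operatorname{Cov}(X,\bar h(X))=q(1-q)\Phi(q),
$$

where

$$
\Phi(q)=\alpha(1+\alpha)\Big(\frac{1+\alpha}{1-q}+Z\Big)-\beta(1+\beta)\Big(\frac\beta q+Z\Big).
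$$

As $\pi(s)$ is bounded away from zero, (17) gives $G_0(s)=O(1/s)$. This proves (iv). It also shows that $G_0(s)$ eventually has the sign of $-\Phi(q)$ whenever $\Phi(q)\ne0$.

The function $\Phi$ is increasing, so it remains to find its sign at the two endpoints. At $q=\alpha/Z$, it is a positive multiple of

$$
\frac{\alpha^2}{\beta(\alpha+\beta)}-\frac{(1+\beta)^2}{(1+\alpha)(2+\alpha+\beta)} .
$$

If $\alpha>\beta$, the first fraction exceeds $1/2$ and the second is below $1/2$. If $\alpha<\beta$, the reverse holds. So $\Phi(\alpha/Z)$ has the sign of $\alpha-\beta$, which is the sign of $\Lambda_0-\sqrt\theta$.

At $q=(1+\alpha)/Z$, $\Phi$ is a positive multiple of

$$
\alpha(1+\alpha)^2-\beta^2(1+\beta)=\Lambda_0\Big[\frac{\theta^2}{(\theta-\Lambda_0)^3}-\frac1{(\Lambda_0-1)^3}\Big].
$$

This has the sign of $\theta^{2/3}(\Lambda_0-1)-(\theta-\Lambda_0)$, which is the sign of $\Lambda_0-\Lambda_*$.

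Hence $\Phi$ is negative on the whole interval if $\Lambda_0<\Lambda_*$, and positive on it if $\Lambda_0>\sqrt\theta$. With Steps 3 and 4, this proves (i) and (ii).

For (iii), let $x$ be an integer and $\Lambda_*<\Lambda_0<\sqrt\theta$. Taking $s=x$ gives $m_0=1$ and $\Phi(q)>0$, so eventually $G_0(x)<0$. Taking $s=x+1$ gives $m_0=\theta$ and $\Phi(q)<0$, so eventually $G_0(x+1)>0$. $\blacksquare$
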